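# Local Settling Time of Peer-to-Peer Conferencing under Feedback Delay: Equal Tree Gains Can Cost n⁴ Round Trips

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ponec et al. control an $n$-party peer-to-peer video conference with a Primal-dual algorithm whose prices are uplink queuing delays. Their convergence theorem assumes instantaneous feedback and equal gains on the trees of each source. We ask how long the algorithm takes to settle when every price arrives $d$ seconds late. We linearize their fluid model at a regular (strictly complementary) equilibrium and measure time by the integrated squared queue deviation. For $n$ identical peers with one video layer each, the best time over all such gains and all utility functions is $(8+o(1))n^4d$. Some multi-rate conferences also need $\Omega(n^4d)$. With logarithmic utilities and one common gain, the conference of $n\ge4$ identical peers is unstable for every gain once $d$ reaches the queuing delay. Unequal gains can remove both obstacles. For multi-rate conferences with logarithmic utilities, equal equilibrium prices and a delay in an explicit range, favoring the depth-1 trees gives time $O(d)$, independent of $n$.

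## I. INTRODUCTION AND MOTIVATION

In the conferencing system of Ponec, Sengupta, Chen, Li and Chou [1], each peer sends every layer of its video along one depth-1 tree and several depth-2 trees. Tree rates react to the queuing delays of the uplinks they use. Such algorithms can oscillate forever, because traffic can swing between trees without changing anybody's utility [3]. Theorem 4 of [1] asserts that a conference nevertheless converges if all trees of a source have the same gain. The reason is that every relay is also a source, so a swing in its queue disturbs its own video, whose utility damps the swing.

How strong is this damping, and can it survive a round trip?

A heuristic suggests the answer. A peer's price enters its own depth-2 base-layer trees with weight $1$, and the trees it relays with weight $n-2$. Only a fraction $\epsilon\approx n^{-2}$ of an oscillation's energy therefore reaches the video rates. At frequency $\omega$, this gives a decay rate of at most $\epsilon\omega/4$, while a delay $d$ causes growth at rate $\omega^2d/2$. The best net rate is of order $1/(n^4d)$.

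We turn this heuristic into the following results. They concern the fluid model with a common delay $d$, linearized at a regular equilibrium.

- **A Speed Limit for All Gains:** We bound the settling time from below by a ratio of two traces (Theorem 1). Under equal gains, it gives $\Omega(n^2d)$ whenever prices are equal, capacities are comparable and each source uses $n-1$ layers.
- **A Sharp Fourth-Power Law:** For identical single-layer peers, the optimum under equal gains is $(8+o(1))n^4d$ (Theorem 3). Order $n^4d$ is also necessary in multi-rate conferences with a few suitably alike relays (Theorems 2 and 4).
- **Instability for Every Gain:** With logarithmic utilities and a common gain, identical single-layer peers need a standing queuing delay of at least $(n-2)^4d/(n-1)^2$ to be stable (Theorem 4).
- **Constant Time with Unequal Gains:** For logarithmic utilities, equal prices and a delay in an explicit range, changing only the gains gives $O(d)$ (Theorem 5). At zero delay, the nonlinear system with these gains still converges globally (Theorem 6).

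### A. Related Work

The closest results are the convergence theorems of [1] and of its single-rate predecessor [2]. Voice [3] exhibited undamped multipath oscillations, and Holding and Lestas [4] characterized the limiting solutions of delay-free projected saddle-point dynamics. Voice [5] also showed that a natural multipath dual algorithm loses stability under delay. The usual remedies change the objective or add proximal or anticipatory terms [5]–[7]. For single paths, stability conditions involving queuing delay and round-trip time appear in [8], [9].

Simpson-Porco et al. [10] computed $\mathcal H_2$ norms of saddle-point dynamics for strictly convex problems without delay. Adibi et al. [11] proved convergence guarantees for delayed min-max iterations. We know of no earlier lower bound for multi-tree rate control that grows with the number of peers and survives optimization over the gains.

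Our lower bounds evaluate a transfer function at an unstable pole, a classical device in control theory [12]. Here we apply it to approximate eigenvectors supplied by the tree structure.

### B. Structure of the Paper

Section II sets up the model. Section III proves the lower bounds, and Section IV analyzes unequal gains. Numerical values follow in Section V and open questions in Section VI.

## II. PROBLEM STATEMENT

Table I collects the main symbols. We write $|\cdot|$ for the Euclidean norm, $e_v$ for a coordinate vector, $\mathbf 1_M$ for an indicator vector, and $x_+=\max(x,0)$.

**TABLE I: KEY NOTATION**

| Notation | Definition |
|---|---|
| $C_v,\ p_v,\ \lambda_v$ | capacity, price and load of uplink $v$ |
| $x_r^s,\ U_r^s$ | rate and utility of receiver $r$ for source $s$ |
| $s(\ell),\ G_\ell,\ g_\ell$ | source, receiver group and group size of layer $\ell$ |
| $N_\ell$ | $G_\ell\cup\{s(\ell)\}$ |
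| $\xi_{\ell v},\ k_{\ell v}$ | rate and gain of the tree of layer $\ell$ relayed by $v$ |
| $d,\ T$ | feedback delay and settling time |

### A. Conference Model

There are $n\ge4$ peers, and each is a source. The layers of a source have strictly nested nonempty groups, and its base layer goes to all other peers. Algorithm 1 of [1] produces $n-1$ layers per source. One layer per source gives the single-rate system.

Layer $\ell$ has one tree for each $v\in N_\ell$. Its vector of uplink loads per unit rate is

$$a_{\ell v}=e_{s(\ell)}+(g_\ell-1)e_v .$$

The choice $v=s(\ell)$ is the depth-1 tree. Thus $\lambda=\sum\xi_{\ell v}a_{\ell v}$, and $x_r^s$ is the total rate of the layers of $s$ whose groups contain $r$. Utilities are $C^2$ on $(0,\infty)$, with $U'>0$ and $U''<0$. *Logarithmic* utilities are $\beta_r^s\log x$ with $\beta_r^s>0$, as in [1].

### B. The Primal-dual Algorithm with Delay

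We add a delay $d>0$ to equations (13)–(14) of [1]:

$$\dot\xi_{\ell v}=k_{\ell v}\Big(\sum_{r\in G_\ell}(U_r^{s(\ell)})'(x_r^{s(\ell)})-a_{\ell v}^{\mathsf T}p(t-d)\Big)^+_{\xi_{\ell v}},\qquad \dot p_v=\frac{(\lambda_v-C_v)^+_{p_v}}{C_v}. \tag{1}$$

Here $(a)^+_b$ equals $a$ if $b>0$ and $a_+$ otherwise. All gains are positive. They are *equal* if $k_{\ell v}=k_{s(\ell)}$ depends only on the source, and *common* if they all coincide.

In the implementation of [1], a packet reports a backlog only after waiting through it. The regime in which $d$ is at least the queuing delay is therefore the natural one.

An equilibrium is *regular* if all prices and base-layer rates are positive, and every unused tree costs strictly more than its marginal utility. Trees and layers of positive rate are *active*. The active trees of an active layer are indexed by a set $M_\ell$. It consists of the cheapest members of $N_\ell$ if $g_\ell\ge2$, and equals $N_\ell$ if $g_\ell=1$.

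An equilibrium is *balanced* if all prices are equal. Balanced regular equilibria are plentiful. Choose any positive tree rates and any $p>0$, and set $C_v=\lambda_v$ and $\beta_r^s=p\,x_r^s$.

The *uniform conference* has one layer per source, one capacity $C_0$ and one utility $U$. We consider its balanced regular equilibrium with video rate $x=C_0/(n-1)$, price $p=U'(x)$ and tree rates $x/n$.

### C. Settling Time

Fix a regular equilibrium $(\xi^*,p^*)$. Nearby, unused trees stay unused, so we discard them. Let $C=\operatorname{diag}(C_v)$ and $K=\operatorname{diag}(k_{\ell v})$. In the variables $y=C^{1/2}(p-p^*)$ and $w=K^{-1/2}(\xi-\xi^*)$, the linearization of (1) is

$$\dot w=-Hw-A^{\mathsf T}y(t-d),\qquad \dot y=Aw. \tag{2}$$

The matrix $A$ has columns $\sqrt{k_{\ell v}}\,C^{-1/2}a_{\ell v}$, and $-H$ is the Hessian of total utility in $w$.

Suppose the system is at rest until a burst of cross traffic sets $y(0)=y_0$. Write the response as $y(t)=\Phi(t)y_0$, and note that $y=y_0$ on $[0,d]$. The *settling time* is

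$$T=\sup_{|y_0|=1}\int_0^\infty|y(t)|^2\,dt .$$

Since $\Phi$ is real, allowing complex $y_0$ does not change $T$. Any estimate $\|\Phi(t)\|\le ce^{-t/\tau}$ forces $\tau\ge2T/c^2$.

*Problem 1:* How small can the choice of gains make $T$?

### D. Separating Rerouting from Rate Changes

Put $\kappa_\ell=\sum_{v\in M_\ell}k_{\ell v}$ and $\bar a_\ell=\kappa_\ell^{-1}\sum_{v\in M_\ell}k_{\ell v}a_{\ell v}$. Let $W$ have columns $\sqrt{\kappa_\ell}\,C^{-1/2}\bar a_\ell$, and define

$$S=C^{-1/2}\sum_{\ell,\ v\in M_\ell}k_{\ell v}(a_{\ell v}-\bar a_\ell)(a_{\ell v}-\bar a_\ell)^{\mathsf T}C^{-1/2},\qquad V=WW^{\mathsf T}.$$

Then $AA^{\mathsf T}=S+V$. The matrix $S$ describes rerouting within layers, and $V$ describes changes of layer rates.

Let $-H_0$ be the Hessian of total utility in the active layer rates. The matrix $H_0$ is block diagonal by source. It is positive definite, because strictly nested groups have independent indicator vectors. Put $D=\operatorname{diag}(\kappa_\ell)$ and $\Gamma=D^{1/2}H_0D^{1/2}$.

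Let $P$ be the tree-by-layer matrix whose nonzero entries are $P_{(\ell,v),\ell}=\sqrt{k_{\ell v}/\kappa_\ell}$. Then $P^{\mathsf T}P=I$, $H=P\Gamma P^{\mathsf T}$ and $AP=W$. Taking Laplace transforms in (2) gives

$$\big(z^2e^{zd}I+E(z)\big)\hat y(z)=ze^{zd}y_0,\qquad E(z)=S+Wz(zI+\Gamma)^{-1}W^{\mathsf T}. \tag{3}$$

If $T<\infty$, this holds throughout $\operatorname{Re}z>0$. Since $E(z)$ is symmetric, so is $\Phi(t)$. We will also use

$$\big\|z(zI+\Gamma)^{-1}-\tfrac12I\big\|\le\tfrac12\qquad(\operatorname{Re}z>0), \tag{4}$$

which follows from $|z-\gamma|\le|z+\gamma|$ for $\gamma>0$.

## III. LOWER BOUNDS ON THE SETTLING TIME

In proving lower bounds we may assume $T<\infty$.

### A. The Cost of an Unstable Frequency

*Lemma 1:* For each $\Omega>0$ there is $z=z(\Omega)$, with $\sigma=\operatorname{Re}z>0$, such that

$$z^2e^{zd}=-\Omega,\qquad 2\sigma e^{\sigma d}\ge d|z|^2 .$$

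If a vector-valued $f\in L^2[0,\infty)$ equals $f_0$ on $[0,d]$, then

$$|z\hat f(z)|\le2|f_0|+\|f\|_{L^2}/\sqrt d. \tag{5}$$

*Proof:* Take $zd=\phi(\tan(\phi/2)+i)$ with $0<\phi<\pi$. Then $\arg z=(\pi-\phi)/2$, so $z^2e^{zd}$ is negative, and its modulus ranges over $(0,\infty)$. Moreover,

$$\frac{2\sigma e^{\sigma d}}{d|z|^2}\ge\frac{\sin\phi}{\phi}\Big(1+\phi\tan\frac\phi2\Big)=\frac{\sin\phi}{\phi}+1-\cos\phi\ge1 .$$

For (5), split the Laplace integral at $d$. The first part contributes $|1-e^{-zd}||f_0|\le2|f_0|$. By Cauchy–Schwarz, the second contributes at most $|z|e^{-\sigma d}\|f\|_{L^2}/\sqrt{2\sigma}\le\|f\|_{L^2}/\sqrt d$. ■

At $z=z(\Omega)$, equation (3) becomes

$$(\Omega I-E(z))\,z\hat y(z)=\Omega y_0. \tag{6}$$

*Lemma 2:* Let $z=z(\Omega)$ and $q>0$. Suppose a unit vector $u\in\mathbb C^n$ satisfies $|(E(z)-\Omega I)u|\le\Omega/q$.

(a) Then $T\ge d(q-2)_+^2$.

(b) If also $u$ is real and $\|S+V\|\le4\Omega$, then $T\ge2d(q-4)_+^2$.

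*Proof:* Take $y_0=\bar u$ and multiply (6) by $u^{\mathsf T}$. Symmetry of $E(z)$ gives $|z\hat y(z)|\ge q$, so (5) proves (a).

In (b), $y$ is real. For every real $\psi$,

$$\int_0^\infty(\operatorname{Re}e^{i\psi-zt})^2dt\le\frac1{4\sigma}+\frac1{4|z|}.$$

Apply Cauchy–Schwarz to each coordinate of $y$ with the appropriate $\psi$, and use Lemma 1. For $h\ge0$ we obtain

$$\Big|z\int_{d+h}^\infty e^{-zt}y\,dt\Big|^2\le\frac T{2d}\,e^{-\sigma d-2\sigma h}\Big(1+\frac\sigma{|z|}\Big).$$

Take $h=0$ if $e^{\sigma d}\ge2$, and $h=1/(2|z|)$ otherwise. In both cases the right side is at most $T/(2d)$.

It remains to bound the contribution of $[d,d+h]$ in the second case. Let $Y(t)=\max_{[0,t]}|y|$. Since $H\succeq0$ and $\|A\|^2\le4\Omega$, equation (2) gives

$$Y(t)\le1+4\Omega\int_d^t\int_d^{t'}Y(\tau)\,d\tau\,dt'.$$

Hence $Y(d+h)\le\cosh(2\sqrt\Omega\,h)=\cosh(e^{\sigma d/2})<4$. This interval contributes at most $4|z|h=2$ to $|z\hat y|$, and so does $[0,d]$. Therefore $q\le4+\sqrt{T/(2d)}$. ■

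### B. A Speed Limit for All Gains

*Theorem 1:* At every regular equilibrium, for all gains and utilities,

$$T\ge d\Big(\frac{2\operatorname{tr}S}{\operatorname{tr}V}-1\Big)_+^2 .$$

*Proof:* Let $u_j$ be a real orthonormal eigenbasis of $S+V/2$, with eigenvalues $\Omega_j$. Put $b_j=|W^{\mathsf T}u_j|$ and $f_j(t)=W^{\mathsf T}\Phi(t)u_j$.

If $\Omega_j>0$, take $z=z(\Omega_j)$. By (4), $E(z)=S+V/2+WRW^{\mathsf T}$ with $\|R\|\le1/2$. Set $y_0=u_j$ in (6), multiply by $u_j^{\mathsf T}$, and use (5):

$$\Omega_j\le\tfrac12b_j|z\hat f_j(z)|\le b_j^2+\frac{b_j\|f_j\|_{L^2}}{2\sqrt d}.$$

The resulting inequality is trivial if $\Omega_j=0$. We have $\sum b_j^2=\operatorname{tr}V$, and symmetry of $\Phi$ gives

$$\sum_j\|f_j\|_{L^2}^2=\int_0^\infty\|\Phi(t)W\|_F^2\,dt\le T\operatorname{tr}V .$$

Summing over $j$ and applying Cauchy–Schwarz yields

$$\operatorname{tr}S+\tfrac12\operatorname{tr}V\le\operatorname{tr}V+\tfrac12\sqrt{T/d}\,\operatorname{tr}V,$$

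which is the claim. ■

*Corollary 1:* Suppose the equilibrium is regular and balanced, every source has $n-1$ active layers, gains are equal, and $\max C_v\le\rho\min C_v$. Then

$$T\ge d\Big(\frac{(n-2)(3n-5)}{2\rho(n+1)}-1\Big)_+^2 .$$

*Proof:* Before scaling by $C^{-1/2}$, a layer of source $s$ and size $g$ contributes $k_sg(g-1)^2$ to $\operatorname{tr}S$ and $k_sg(g+1)$ to $\operatorname{tr}V$. Summed over $1\le g\le n-1$, these have ratio $(n-2)(3n-5)/(4(n+1))$. Scaling loses at most a factor $\rho$. ■

### C. The Fourth-Power Law

The bound improves when some relays are alike. Call a set $Q$ of peers a *block* if:

- its members have the lowest price in the conference and the same capacity $C_Q$;
- each active layer with $g_\ell\ge2$ has $Q\subseteq N_\ell$ or $Q\cap N_\ell=\emptyset$.

The second condition is automatic with one layer per source.

Let $W_s$ and $\Gamma_s$ be the parts of $W$ and $\Gamma$ belonging to source $s$. For $s\in Q$, let $b_s$ be the vector with entries $\sqrt{\kappa_\ell/C_Q}$, indexed by the active layers of $s$. Put

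$$r_s(z)=b_s^{\mathsf T}z(zI+\Gamma_s)^{-1}b_s .$$

By (4), for $\operatorname{Re}z>0$ and any $\delta\ge|b_s|^2$,

$$|r_s(z)-\delta/2|\le\delta/2. \tag{7}$$

*Lemma 3:* Let gains be equal, and let $u$ be supported on a block $Q$ with $\sum u_s=0$. Then

$$E(z)u=\Omega_0u+\sum_{s\in Q}u_sW_s\,z(zI+\Gamma_s)^{-1}b_s,\qquad \Omega_0=\frac1{C_Q}\sum_{\ell:\,Q\subseteq N_\ell}k_{s(\ell)}(g_\ell-1)^2 .$$

*Proof:* Equal gains give $\bar a_\ell=e_{s(\ell)}+(g_\ell-1)\mathbf 1_{M_\ell}/|M_\ell|$. Before scaling, layer $\ell$ contributes to $S$ the matrix $k_{s(\ell)}(g_\ell-1)^2$ times the orthogonal projector onto zero-sum vectors supported on $M_\ell$. For $g_\ell\ge2$, the set $M_\ell$ contains $Q$ or misses it, according as $N_\ell$ does. Hence $Su=\Omega_0u$ and $\bar a_\ell^{\mathsf T}u=u_{s(\ell)}$. Substitute these into (3). ■

*Theorem 2:* At a regular equilibrium, suppose the set $M$ of all cheapest peers is a block of size $m\ge3$. Average $(g_\ell-1)^2$ over the active layers of each source in $M$, and let $\mu$ be the smallest of these averages. For all equal gains and all utilities,

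$$T\ge d\Big(\frac{2\mu(m-2)}m-1\Big)_+^2 .$$

*Proof:* For $s\in M$, every active layer of $s$ has $\bar a_\ell=e_s+(g_\ell-1)\mathbf 1_M/m$. Lemma 3 therefore takes the form

$$E(z)u=\Omega_0u+\sum_{s\in M}r_s(z)u_se_s+\Big(\sum_{s\in M}t_s(z)u_s\Big)\mathbf 1_M \tag{8}$$

for some scalars $t_s(z)$.

If $s\in M$ has $L_s$ active layers, then $|b_s|^2\le mk_sL_s/C_M$. Also $\Omega_0\ge\mu\sum_{s\in M}k_sL_s/C_M$. Thus $\sum_{s\in M}|b_s|^2\le m\Omega_0/\mu$, and the $j$ smallest terms of this sum are each at most

$$\delta=\frac{m\Omega_0}{\mu(m-j+1)}.$$

Set $\Omega=\Omega_0+\delta/2$ and $z=z(\Omega)$. For $j=3$, choose a complex unit vector $u$ on these $j$ peers with $\sum u_s=\sum t_s(z)u_s=0$. By (7) and (8), $|(E(z)-\Omega I)u|\le\delta/2$. Lemma 2(a) applies with

$$q=\frac{2\mu(m-j+1)}m+1. \tag{9}$$

This proves the theorem. ■

*Remarks:* We have $\mu=(n-2)^2$ with one layer per source. If the sources in $M$ use all $n-1$ layers, then $\mu=(n-2)(2n-3)/6$. In both cases $T=\Omega(n^4d)$.

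The second case occurs with three strong peers whom everybody ranks first. Give them price $p$, and give all others price $p'>p$. Each strong source serves its receivers at distinct rates, with marginal utility $p$. Each other source serves the three strong peers at one rate, with marginal utility $(p'+2p)/3$, and the rest at distinct lower rates, with marginal utility $p$. Its two top layers are then strictly unprofitable. Use the same rates for the three strong sources, split each active layer evenly over $M_\ell$, and set capacities equal to loads.

For the uniform conference we can determine the constant.

*Theorem 3:* In the uniform conference, all equal gains and all utilities satisfy

$$T\ge2d\Big(\frac{2(n-2)^2(n-3)}n-3\Big)_+^2 .$$

A suitable common gain and logarithmic utility give $T=(8+o(1))n^4d$. The optimum is therefore $(8+o(1))n^4d$.

*Proof:* Repeat the previous proof with $m=n$, $\mu=(n-2)^2$ and $j=4$. The constraints on $u$ amount to three real equations, so $u$ can be real. Here $\|S\|=\Omega_0$ and $\operatorname{tr}V=\Omega_0n(n-1)/(n-2)^2\le3\Omega_0$. Lemma 2(b) and (9) give the lower bound.

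For the upper bound, take a common gain $k$ and put $\epsilon=(n-2)^{-2}$. Then $\Omega_0=nk(n-2)^2/C_0$ and $\Gamma=\gamma I$, where $\gamma$ is proportional to the utility coefficient $\beta$. On zero-sum vectors, $S$ and $V$ act as $\Omega_0$ and $\epsilon\Omega_0$. On constant vectors they act as $0$ and $c_n\Omega_0$, where $c_n=(n-1)^2\epsilon\to1$.

Choose $k$ and $\beta$ so that $\sqrt{\Omega_0}=\gamma=\omega$, where $\omega=\epsilon/(4d)$. Measure time in units of $1/\omega$. By (3), the responses on the two subspaces have transforms

$$\frac{z}{z^2+e^{-\epsilon z/4}\big(1+\frac{\epsilon z}{z+1}\big)}\qquad\text{and}\qquad\frac{z+1}{z^2+z+c_ne^{-\epsilon z/4}} .$$

Consider the half-plane $\operatorname{Re}z\ge-1/4$. Both functions are uniformly $O(1/|z|)$ there for large $|z|$.

By Rouché's theorem, for small $\epsilon$ the second function has no poles in this half-plane. It is uniformly $O(1/(1+|z|))$, so its response has bounded $L^2$ norm.

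The first function has exactly two poles there. Expanding at $\pm i$ locates them at

$$\pm i+\epsilon(-1\pm2i)/8+O(\epsilon^2),$$

with residues $1/2+O(\epsilon)$. After the principal parts are subtracted, the remainder is uniformly $O(1/(1+|z|))$, by the maximum principle near $\pm i$. It too has bounded $L^2$ norm.

The principal parts give a damped cosine of amplitude and frequency $1+o(1)$ and decay rate $(1+o(1))\epsilon/8$. Its squared norm is $(2+o(1))/\epsilon$. In the original units,

$$T=\frac{2+o(1)}{\epsilon\omega}=\frac{(8+o(1))d}{\epsilon^2}.\qquad■$$

### D. Instability for Every Common Gain

Call peers 1 and 2 *twins* if they form a block and if, after their names are exchanged, the two sources have the same active groups, utilities and equilibrium receiver rates.

*Theorem 4:* Suppose a regular equilibrium has twins, of capacity $C_Q$ and price $p$, and the gain is common. Let source 1 have $J$ active trees and base-layer rate $x$. Let $\Lambda$ be the sum of $(g_\ell-1)^2$ over all active layers with $\{1,2\}\subseteq N_\ell$.

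(a) We have $T\ge d(2\Lambda/J-1)_+^2$.

(b) If utilities are logarithmic and

$$d>\Big(\frac J\Lambda\Big)^2\frac{(n-1)C_Q}{x}\,p, \tag{10}$$

then (2) has an exponentially growing solution for every value of the gain.

In particular, the uniform conference with logarithmic utilities and a common gain is unstable if $d>(n-1)^2p/(n-2)^4$. For $n\ge4$ this includes every $d\ge p$.

*Proof:* Let $u=e_1-e_2$. Corresponding layers $\ell,\ell'$ of the twins satisfy $\bar a_\ell-\bar a_{\ell'}=u$. Also $\Gamma_1=\Gamma_2$ and $b_1=b_2$. Lemma 3 gives

$$E(z)u=F(z)u,\qquad F(z)=\Omega_0+r_1(z),$$

with $\Omega_0=k\Lambda/C_Q$ and $|b_1|^2=kJ/C_Q$. Part (a) follows from (7) and Lemma 2(a), with $\Omega=\Omega_0+|b_1|^2/2$.

For (b), let $h_r\le kJ$ be the total gain of the active trees of source 1 that reach $r$. Logarithmic utilities satisfy $|U_r''|\le U_r'/x$. Each active tree of source 1 has marginal utility $g_\ell p\le(n-1)p$. Hence

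$$B:=b_1^{\mathsf T}\Gamma_1b_1=\frac1{C_Q}\sum_r|U_r''|h_r^2\le\frac{kJ}{C_Qx}\sum_rU_r'h_r\le\frac{(kJ)^2(n-1)p}{C_Qx}.$$

Thus (10) implies $B<d\Omega_0^2$.

Diagonalizing $\Gamma_1$ gives $F(z)=\Omega_0+\sum c_jz/(z+\gamma_j)$, with $c_j\ge0$, $\gamma_j>0$ and $\sum c_j\gamma_j=B$. In the closed first quadrant, $F$ is bounded and $\operatorname{Re}F\ge\Omega_0$. On the imaginary axis, $\arg F(i\omega)\le B/(\omega\Omega_0)$.

Consider

$$\psi(z)=2\log z+zd-\log F(z)-i\pi$$

on a first-quadrant annular sector with small inner radius and large outer radius. Its boundary consists of four consecutive arcs:

1. The real segment, where $\operatorname{Im}\psi=-\pi$.
2. The outer arc, where $\operatorname{Re}\psi>0$.
3. The imaginary segment $\omega\ge\sqrt{\Omega_0}$, where $\operatorname{Im}\psi\ge\omega d-B/(\omega\Omega_0)>0$.
4. The remaining imaginary segment and the inner arc, where $\operatorname{Re}\psi<0$ except possibly at $i\sqrt{\Omega_0}$.

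The Poincaré–Miranda theorem [13] says that a continuous map from a square to the plane has a zero if each component takes weakly opposite signs on its own pair of opposite sides. So $\psi$ has a zero $z$. By items 3 and 4, $\operatorname{Re}z>0$. This zero satisfies $z^2e^{zd}+F(z)=0$, so

$$y=e^{zt}u,\qquad w=-e^{z(t-d)}(zI+H)^{-1}A^{\mathsf T}u$$

is a growing solution of (2).

In the uniform conference, $J=n$, $\Lambda=n(n-2)^2$ and $C_Q=(n-1)x$. ■

*Remarks:* Theorem 4 also covers balanced conferences with $n-1$ active layers per source in which everybody ranks the twins first. There

$$\frac\Lambda J=\frac{n(n-2)(2n-3)}{3(n+2)},$$

so $T=\Omega(n^4d)$. With logarithmic utilities and $C_Q=O(nx)$, stability again requires $p=\Omega(n^2d)$.

## IV. FAST SETTLING WITH UNEQUAL GAINS

Theorem 1 shows that fast settling requires $\operatorname{tr}V$ to be at least comparable to $\operatorname{tr}S$. A large gain on the depth-1 trees achieves this, because each peer's video then responds mainly to its own queue.

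### A. A Constant Number of Round Trips

Write $X_s=\sum_rx_r^s$ and $C_\Sigma=\sum_vC_v$. Consider the following rule, with parameters $\eta$ and $k$.

**Algorithm 1: Gain Assignment.**

1. Give the base-layer depth-2 tree of source $s$ through $v$ the gain $\eta C_sC_v/\big(d^2(n-2)^2C_\Sigma\big)$.
2. Give each other depth-2 tree of $s$ through $v$ a fraction $1/n$ of that gain.
3. Give every depth-1 tree the gain $k$.

*Theorem 5:* Fix $0<\alpha_0\le\alpha_1<\pi/2$. There are $\eta,c>0$, depending only on $\alpha_0$ and $\alpha_1$, with the following property. Consider any conference with logarithmic utilities and a balanced regular equilibrium of price $p$ such that

$$\alpha_0\le\frac{dX_s}{pC_s}\le\alpha_1\qquad\text{for all }s. \tag{11}$$

For all sufficiently large $k$ (depending on the conference), Algorithm 1 gives $T\le cd$. Moreover, every solution of (2) converges to a constant solution at exponential rate at least $1/(cd)$.

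*Proof:* Measure time in units of $d$, and put $G(z)=W(zI+\Gamma)^{-1}W^{\mathsf T}$.

*Step 1: the limit of large $k$.* As $k\to\infty$, we have $\bar a_\ell=g_\ell e_{s(\ell)}+O(1/k)$. Therefore

$$S\to C^{-1/2}\sum_{s\ne v}\omega_{sv}(e_v-e_s)(e_v-e_s)^{\mathsf T}C^{-1/2},$$

where the sum is over ordered pairs and $\omega_{sv}$ lies between $\eta C_sC_v/C_\Sigma$ and twice that value.

Let $u_0$ be the unit vector along $C^{1/2}\mathbf 1$, and let $\Pi=I-u_0u_0^{\mathsf T}$. The limit lies between $2\eta\Pi$ and $4\eta\Pi$. All trees of a layer have the same total load, so $Su_0=0$ for every $k$. For large $k$, therefore,

$$\eta\Pi\preceq S\preceq5\eta\Pi. \tag{12}$$

If $\bar A$ has columns $\bar a_\ell$, then

$$G(z)=C^{-1/2}\bar A(zD^{-1}+H_0)^{-1}\bar A^{\mathsf T}C^{-1/2}.$$

Since $H_0\succ0$ and $D^{-1}\to0$, the middle inverse is uniformly bounded on $\operatorname{Re}z\ge-1$ for large $k$. The resolvent identity gives

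$$\|G(z)-\Theta\|\le\delta_k(1+|z|)\quad(\operatorname{Re}z\ge-1),\qquad\delta_k\to0. \tag{13}$$

Here $\Theta$ is diagonal. Its entry for $s$ is $g^{\mathsf T}H_{0,s}^{-1}g/C_s$, where $H_{0,s}$ is the block of $s$ and $g$ lists its active group sizes.

To evaluate this entry, group the receivers of $s$ by their rate $x_j$, with $n_j$ receivers in class $j$. Subtracting the equilibrium equations of consecutive active layers shows that class $j$ has total marginal utility $n_jp$. Its total curvature is thus $n_jp/x_j$. In the coordinates $x_j$, the Hessian is diagonal and $g$ becomes $(n_j)$. Hence

$$g^{\mathsf T}H_{0,s}^{-1}g=\sum_j\frac{n_jx_j}{p}=\frac{X_s}{p}.$$

By (11), $\alpha_0I\preceq\Theta\preceq\alpha_1I$.

*Step 2: the constants.* For $0<a<\pi/2$, all zeros of $ze^z+a$ have negative real part [14]. By compactness and growth at infinity, there are $\sigma_0\in(0,1]$ and $c_0>0$ with

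$$|ze^z+a|\ge2c_0(1+|z|)\qquad(\operatorname{Re}z\ge-\sigma_0,\ \alpha_0\le a\le\alpha_1).$$

In particular, $2c_0\le\alpha_0$. Choose $r_0\in(0,1]$ so that $|ze^z|\le c_0/2$ for $|z|\le r_0$. Set $\eta=c_0r_0/10$. Take $k$ large enough that (12) holds, $\delta_k\le c_0/4$ and $\Gamma\succeq2I$.

Let $Z(z)=ze^zI+G(z)$, and let $y$ be a complex unit vector. If $|z|\ge r_0$ and $\operatorname{Re}z\ge-\sigma_0$, then (12) and (13) give

$$|y^*(Z+S/z)y|\ge c_0(1+|z|)/2. \tag{14}$$

If $|z|\le r_0$, then $\|Z-\Theta\|\le c_0$, so

$$\operatorname{Re}y^*Zy\ge\alpha_0/2,\qquad\|Z\|\le2\alpha_1. \tag{15}$$

*Step 3: the settling time.* For $\operatorname{Re}z>0$ we have $\operatorname{Re}(y^*Sy/z)\ge0$. So (15) extends (14) to the whole open right half-plane. By (3),

$$|e^{-z}\hat y(z)|=|(Z+S/z)^{-1}y_0|\le\frac{2|y_0|}{c_0(1+|z|)}.$$

The Paley–Wiener and Plancherel theorems give $T\le4/(\pi c_0^2)$.

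*Step 4: the decay rate.* Let $z\ne0$ be a characteristic root of (2) with $\operatorname{Re}z\ge-\sigma_0$. The matrix $zI+H$ is invertible, so $(Z+S/z)y=0$ for some unit vector $y$. By (14), $|z|<r_0$.

Multiplying by $u_0^{\mathsf T}$ gives $u_0^{\mathsf T}Zy=0$. By (15), $|u_0^{\mathsf T}y|\le(4\alpha_1/\alpha_0)|\Pi y|$. Since $z=-y^*Sy/y^*Zy$, we conclude that

$$\operatorname{Re}z\le-\frac{\eta}{1+16\alpha_1^2/\alpha_0^2}\cdot\frac{\alpha_0}{8\alpha_1^2}.$$

Finally, the root $0$, if present, has no nontrivial Jordan chain. Suppose $(w_0+tw_1,\ y_0+ty_1)$ solves (2). Then $Aw_1=0$ and $Hw_1+A^{\mathsf T}y_1=0$, which force $Hw_1=0$ and $A^{\mathsf T}y_1=0$. All depth-1 base-layer trees are active, so $y_1=0$. Multiplying $w_1=-Hw_0-A^{\mathsf T}y_0$ by $w_1^{\mathsf T}$ now gives $w_1=0$.

A solution of a linear retarded equation equals the sum of its modes to the right of any root-free vertical line, up to an error with that line's exponent [15, Ch. 7]. This gives the stated rate. ■

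*Remarks:* In the uniform conference, $X_s=C_s$. For $p\le d\le1.5p$ and logarithmic utilities, every common gain is unstable, while Algorithm 1 settles in time $O(d)$.

Multiplying all utility coefficients by a constant scales $p$ and preserves the optimal rates. For fixed $d$, condition (11) can therefore be met whenever the ratios $X_s/C_s$ lie within a bounded factor of one another.

### B. Global Convergence without Delay

The new gains violate the hypothesis of [1, Theorem 4]. For large $k$ they satisfy the following condition instead.

*Theorem 6:* Consider (1) with zero delay and logarithmic utilities. Suppose that, in each base layer, the depth-1 gain is at least the sum of the depth-2 gains. Then every trajectory starting with positive receiver rates converges to an equilibrium.

*Proof:* The system is generated by a maximal monotone operator, and so is nonexpansive in the norm $(|K^{-1/2}\xi|^2+|C^{1/2}p|^2)^{1/2}$ [16]. An equilibrium exists by concave duality, so trajectories are bounded. For such semigroups, motions in a compact limit set are almost periodic and keep a constant distance from every equilibrium [17]; see also [4]. It suffices to show that such a motion $\zeta=(\xi,p)$ is constant.

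Write the projections in (1) as additive terms $\nu\ge0$ inside the parentheses, with $\nu^{\mathsf T}\zeta=0$. Let $\mathcal U$ be the total utility. For an equilibrium $\zeta^*$ with terms $\nu^*$, differentiating the squared distance gives

$$0=(\xi-\xi^*)^{\mathsf T}\big(\nabla\mathcal U(\xi)-\nabla\mathcal U(\xi^*)\big)-\zeta^{\mathsf T}\nu^*-\nu^{\mathsf T}\zeta^*. \tag{16}$$

All three terms are nonpositive, so each vanishes. In particular, the receiver rates and $\nabla\mathcal U$ are constant.

Let $\bar\zeta$ and $\bar\nu$ be the time averages. The averaged equations give $(\bar\zeta-\zeta^*)^{\mathsf T}(\bar\nu-\nu^*)=0$, because their linear part is skew-symmetric. With (16), this yields $\bar\zeta^{\mathsf T}\bar\nu=0$. So $\bar\zeta$ is an equilibrium, and we may use it in (16). Put $\Delta=p-\bar p$.

A tree with $\bar\nu_{\ell v}>0$ has rate identically zero, by (16). We claim that a tree with $\bar\nu_{\ell v}=0$ obeys

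$$\dot\xi_{\ell v}=-k_{\ell v}a_{\ell v}^{\mathsf T}\Delta .$$

If $\bar\xi_{\ell v}>0$, this follows from (16). Otherwise we use the fact that a nonnegative almost periodic function of mean zero vanishes, first for $\xi_{\ell v}$ and then for $\nu_{\ell v}=a_{\ell v}^{\mathsf T}\Delta$.

Let $M$ be the set of cheapest peers under $\bar p$. The base layer $\ell$ of each source $s$ has constant positive rate, so

$$\sum_{v\in M}k_{\ell v}\big(\Delta_s+(n-2)\Delta_v\big)=0. \tag{17}$$

At any time, choose $s\in M$ maximizing $|\Delta_s|$. By the gain condition, the coefficient of $\Delta_s$ in (17) strictly exceeds the sum of the other coefficients. Thus $\Delta$ vanishes on $M$, and then everywhere by (17). Hence $\zeta$ is constant. ■

## V. NUMERICAL ILLUSTRATION

Table II evaluates our bounds for the uniform conference at $d=40$ ms, twice the one-way propagation delay used in [1]. The entries are rounded down from the formulas and are not measurements.

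**TABLE II: LOWER BOUNDS FOR THE UNIFORM CONFERENCE**

| Peers | Settling time under any equal gains (Theorems 2, 3) | Queuing delay needed for stability, with common gain and logarithmic utility (Theorem 4) |
|---|---|---|
| 5 | 3.8 s | 0.20 s |
| 10 | 599 s | 2.0 s |
| 15 | 5720 s | 5.8 s |

The experiments of [1] use three and five peers, sizes at which the settling bound is small. The system is intended for up to 10–15 peers, where the bound ranges from about ten minutes to more than an hour and a half.

## VI. CONCLUSION

Under equal tree gains, the damping that a relay gets from its own video can be very weak. In the linearized uniform conference, the best settling time is $(8+o(1))n^4$ feedback delays, and multi-rate conferences can obey lower bounds of the same order. For balanced equilibria with logarithmic utilities satisfying (11), favoring the depth-1 trees reduces this to a constant without changing the trees, the objective or the messages exchanged.

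Our results with delay are local and use one common delay. They retain the assumption of [1] that a tree loads all its uplinks at once. It remains open to treat heterogeneous delays, to obtain fast settling at unbalanced equilibria, and to determine whether the exponent in Corollary 1 is attained.
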